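# Minimax Regret Under Incomplete Observations: A Dichotomy for Messages of Three Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is reported only as a set of candidates, by an unknown mechanism, decisions of minimax expected loss can be computed very quickly if the possible reports form a tree. One computation serves a wide class of loss functions. We determine how far efficient computation extends when the criterion is minimax *regret*, for symmetric loss functions with a continuous, efficiently computable entropy, and with randomized actions allowed. If reports contain at most two outcomes, the problem can be solved to any accuracy in polynomial time. If they may contain three, this remains true when the entropy on pairs of outcomes is a multiple of that of 0-1 loss. For every other such loss function, including logarithmic and Brier loss, it is NP-hard even to find a strategy whose regret is within a certain additive constant of the optimum.

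**Keywords:** Coarse data · Incomplete observations · Minimax regret · Hardness of approximation

## 1 Introduction

An outcome $X$ is drawn from a known distribution $p$ on a finite set $\mathcal X$. A decision maker, whose loss will depend on $X$, is told only a *message*: a set $Y\ni X$ from a known family $\mathcal Y$. The *coarsening mechanism* that selects the message is unknown. The Monty Hall puzzle is the case $\mathcal Y=\{\{1,2\},\{2,3\}\}$, with the message listing the doors that stay closed.

Van Ommen, Koolen and Grünwald [15] show how to minimize the worst-case expected loss in $O(n\log n)$ time when $\mathcal Y$ is the edge set of a tree on $n$ outcomes. Their algorithm does not depend on the loss function, provided it is suitably symmetric. The running time is within a logarithmic factor of the input size, so the main room for improvement lies in the guarantee offered and in the families $\mathcal Y$ covered.

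The guarantee can indeed be weak. Take Monty Hall with $p=(\eta,\frac12,\frac12-\eta)$ and logarithmic loss, and let $\eta\to0$. The minimax strategy predicts $(\frac12,\frac12)$ on both messages and always loses one bit. If the host reports $\{1,2\}$ whenever possible, someone who knows this loses almost nothing. The difference, called the *regret* [11], thus tends to one bit. Now predict proportionally to $p$ on $\{1,2\}$, and predict $(\frac14,\frac34)$ on $\{2,3\}$. The worst-case regret of this strategy tends to $\frac12\log_2\frac43\approx0.21$ bits.

In this paper, we ask when the worst-case regret can be minimized efficiently. For symmetric loss functions with a continuous, efficiently computable entropy, we find the following.

- On trees, and on all other graphs, it can be minimized to any accuracy in polynomial time.
- With messages of three outcomes, the same is true if the entropy on pairs of outcomes is a multiple of that of 0-1 loss.
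- For all remaining loss functions, messages of three outcomes make it NP-hard to come within an additive constant of the optimum. This applies both to the optimal value and to finding a strategy.

For example, let the decision maker either guess the outcome, losing 1 if wrong, or abstain at a fixed rational price $\beta>0$, with randomization allowed. For messages of three outcomes, the problem is tractable if $\beta\ge\frac12$ and NP-hard if $\beta<\frac12$.

The decision model comes from [14]. Obstacles to computing strategies of minimax loss are discussed in [13], but such strategies can be approximated by convex optimization. Our lower bound concerns regret, and excludes approximation as well. Guillaume and Dubois [6] apply a regret criterion to coarse data, with the different aim of estimating a distribution from a sample. In combinatorial optimization, minimax regret is often NP-hard [1], although for the usual uncertainty sets it becomes tractable if the decision maker may randomize and the underlying problem is easy [8]. Here randomization does not help. We know of no earlier classification for the present model.

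Our algorithm shares with [8] the use of the ellipsoid method on top of a best-response computation. Our reduction borrows the use of heavy and light items from hardness proofs in scheduling [2, 7].

Section 2 gives definitions. Section 3 treats the tractable cases, and Sect. 4 gives the lower bound, which is our main result. The proofs are collected in the appendix.

## 2 Preliminaries

An instance consists of a finite set $\mathcal X$, a family $\mathcal Y$ of nonempty sets of size at most three that covers $\mathcal X$, and a rational distribution $p>0$. A *mechanism* is a joint distribution $P$ on the pairs $(x,y)$ with $x\in y$, having marginal $p$. A *deterministic* mechanism $\theta$ sends each $x$ to a single message $\theta(x)\ni x$. For $Z\subseteq\mathcal X$, we write $p_Z$ for the vector $(p_x)_{x\in Z}$.

The loss function $L:\{1,2,3\}\times\mathcal A\to[0,\infty]$ is fixed, and applies to a message after its outcomes are numbered. Its *entropy* [5], extended to all $u\in\mathbf R^3_{\ge0}$, is
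$$H(u)=\inf_{a\in\mathcal A}\sum_i u_iL(i,a),$$
with $0\cdot\infty=0$. Shorter vectors are padded with zeros. We assume throughout that $H$ is finite, continuous and invariant under permutations. After subtracting a constant from $L$, which changes no regret, we have $H(1,0,0)=0$.

The function $H$ is nonnegative, concave and positively homogeneous. It is therefore superadditive, and nondecreasing in each coordinate. We call it *efficiently computable* if it can be evaluated at rational points to within $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.

Actions may be randomized. We describe an action for message $y$ by a vector of upper bounds on its losses, taken from
$$\Gamma_y=\{\lambda\in\mathbf R^y\mid \lambda\cdot u\ge H(u)\text{ for all }u\in\mathbf R^y_{\ge0}\}.$$
Every finite loss vector lies in $\Gamma_y$, and an infinite loss would give infinite worst-case regret. Conversely, by the separation theorem, each $\lambda\in\Gamma_y$ bounds the losses of some randomized action up to an arbitrarily small error. For logarithmic loss, one simply predicts proportionally to $2^{-\lambda_x}$.

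Members of $\Gamma_y$ are nonnegative. Any supergradient $\lambda$ of $H$ at a positive vector $u\in\mathbf R^y$ lies in $\Gamma_y$ and has $\lambda\cdot u=H(u)$. By continuity, $\inf_{\lambda\in\Gamma_y}\lambda\cdot u=H(u)$ for all $u\ge0$.

A *strategy* $A$ chooses $A(y)\in\Gamma_y$ for each $y$. Algorithms must output these as rational vectors. A decision maker who knew $P$ could achieve the conditional entropy $\mathcal H(P)=\sum_yH(P(\cdot,y))$, so we define
$$R(A,P)=\sum_{y}\sum_{x\in y}P(x,y)A(y)_x-\mathcal H(P),\qquad R(A)=\max_PR(A,P),\qquad R^*=\inf_AR(A).$$
As $R(A,P)$ is convex in $P$, the maximum is attained by a deterministic mechanism.

Finally, let $\kappa=H(1,1)$. We say that $L$ is *0-1 on pairs* if
$$H(s,t)=\kappa\min(s,t)\quad\text{for all }s,t\ge0.\tag{1}$$
This holds for 0-1 loss, for the number of wrong guesses made before naming the outcome, and for abstention at price $\beta\ge\frac12$. It fails for abstention at price $0<\beta<\frac12$. It also fails whenever $H$ is strictly concave on distributions over two outcomes, as it is for logarithmic and Brier loss.

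## 3 Graphs and the Matching Algorithm

### 3.1 Correspondence

The minimax expected loss is the maximum of $\mathcal H(P)$. On graphs, the minimax regret is the maximum of the same expression with a convex penalty subtracted. We write $z_+=\max(z,0)$.

**Theorem 1.** *If every message has two outcomes, then*
$$R^*=\max_P\Big[\mathcal H(P)-\sum_{y=\{x,x'\}\in\mathcal Y}\big(P(y\mid x)+P(y\mid x')-1\big)_+\,H(p_x,p_{x'})\Big].$$

The reason is that the opponent can randomize over deterministic mechanisms so that, in all messages at once, the two outcomes meet as rarely as their marginals allow.

### 3.2 Algorithm

To evaluate $R(A)$, we build a multigraph whose vertices are the outcomes together with some *slots*. Each message $y$ contributes its own slots and edges, with the following base costs.

- Every message has a first slot, joined to each $x\in y$ at cost 0.
- If $|y|=3$, there is a second slot, joined to each $x\in y$ at cost $\kappa p_x$.
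- If $|y|\ge2$, the two least probable outcomes of $y$ are joined to each other at cost $H(p_y)$. Ties are broken arbitrarily.

From the base cost of each edge of $y$, we subtract $p_xA(y)_x$ for every outcome $x$ on that edge. In the cases covered by the next theorem, $-R(A)$ is the least cost of a matching that covers all outcomes. The ellipsoid method then minimizes over $A$.

**Theorem 2.** *Let $H$ be efficiently computable. Suppose that all messages have at most two outcomes, or that they have at most three and $L$ is 0-1 on pairs. Then an approximation of $R^*$ to within $\varepsilon$, and a strategy with $R(A)\le R^*+\varepsilon$, can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 4 Hardness for Messages of Three Outcomes

Unless P = NP, Theorem 2 extends to no other loss function in our class.

**Theorem 3.** *Suppose that $L$ is not 0-1 on pairs. There is a constant $\varepsilon_L>0$ such that a polynomial-time algorithm for either of the following tasks would imply* P = NP:

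1. *approximating $R^*$ to within $\varepsilon_L$;*
2. *finding a strategy with $R(A)\le R^*+\varepsilon_L$.*

*This holds even if every message has exactly three outcomes, every outcome lies in at most four messages, and $\max_xp_x/\min_xp_x$ is bounded by a constant depending on $L$.*

### 4.1 Description of the Construction

For some $\gamma_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic [3, 9]. We need a version with four colours.

**Lemma 1.** *For some $\gamma>0$, it is NP-hard to distinguish the following cases, for a graph $G=(V,E)$ with all degrees between 1 and 16:*

- Yes: *$G$ is 4-colourable.*
- No: *every 4-colouring leaves at least $\gamma|E|$ edges monochromatic.*

Encode the colour of each vertex by two Boolean variables. For each edge and each of the four colours, form the clause of four literals stating that the endpoints do not both have that colour. A variable of vertex $v$ then has $J=2\deg(v)$ positive and $J$ negative occurrences.

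We first build the *core messages*, each containing two *light* outcomes and one *heavy* outcome. For each variable and each $j\in\mathbf Z/J\mathbf Z$, there are four core messages $y_j^+,y_j^-,o_j^+,o_j^-$.

- The messages $y_j^+$ and $y_j^-$ share a heavy outcome, which represents a copy of the variable.
- The messages $o_j^+$ and $o_j^-$ represent the $j$th positive and the $j$th negative occurrence. The four messages that represent the literals of a clause share a heavy outcome.
- The messages $(y_j^+,\,y_{j+1}^-,\,o_j^+,\,o_j^-)$, in this cyclic order, form a *ring*. Each of its four adjacent pairs shares a separate light outcome.

There are $N=32|E|$ core messages, $N$ light outcomes, and $m=3N/8$ heavy outcomes. For a core message $y$, let $\alpha_y\in\{\frac12,\frac14\}$ be the reciprocal of the number of messages containing its heavy outcome. For a light outcome $x$ shared by $y$ and $y'$, let $\rho_x=(\alpha_y+\alpha_{y'})/2$. Then
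$$\sum_y\alpha_y=\sum_x\rho_x=m.\tag{2}$$

Next, each light outcome $x$ gets an *escape message* $\{x,z_x,z'_x\}$, where $z_x$ and $z'_x$ lie in no other message.

Regret is homogeneous in $p$, so we may use unnormalized weights. They involve a large integer $c$ and a small rational $w>0$, both depending only on $L$. Light outcomes have weight 1, and the heavy outcome of $y$ has weight $c/\alpha_y$. The outcomes $z_x$ and $z'_x$ have weights $w\rho_x/2$ and $w\rho_xc$.

Under a deterministic mechanism, a light outcome *escapes* if it is sent to its escape message. A core message is *occupied* if it receives its heavy outcome. It has a *clash* if it is occupied and also receives a light outcome.

**Lemma 2.**

(a) *In the* Yes *case, there is a distribution $\pi$ on deterministic mechanisms without escapes or clashes, in which every core message receives an outcome. Under $\pi$, each core message $y$ receives its heavy outcome with probability $\alpha_y$, and each of its light outcomes with probability $\frac12$.*

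(b) *In the* No *case, every deterministic mechanism has at least $\gamma N/512$ escapes and clashes in total.*

(c) *In both cases, there is a distribution $\pi'$ on deterministic mechanisms in which every core message receives exactly one outcome. Under $\pi'$, each core message $y$ receives its heavy outcome with probability $\alpha_y$, and each of its light outcomes with probability $(1-\alpha_y)/2$. Each light outcome $x$ escapes with probability $\rho_x$.*

### 4.2 From Values to Decisions

When (1) fails, a clash adds entropy and so lowers the regret. This is enough to make the value of the core problem hard to compute. It says nothing yet about strategies, since a single strategy might be good in both cases.

The escape messages force the decision maker to commit. A low loss on $z_x$ and $z_x'$ requires a high loss on $x$, which lets the opponent avoid clashes for free. In the Yes case the opponent can avoid clashes anyway, so a good strategy must take the small gain on $z_x$ and $z_x'$. In the No case it must decline that gain. We detect the choice by computing the strategy's expected loss under $\pi'$, which requires no knowledge of a colouring.

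## 5 Conclusion

For minimax loss on trees, the loss function is irrelevant to the computation. For minimax regret with messages of three outcomes, it decides between polynomial time and NP-hardness of approximation, and only its entropy on pairs matters.

Two questions remain. Our algorithm is much slower than that of [15], and we do not know whether regret on trees can be minimized in nearly linear time. We have also not classified larger messages for losses that are 0-1 on pairs.

## Appendix

*Proof (Theorem 1).* Let $\pi$ range over the distributions on the finitely many deterministic mechanisms, and let $P_\pi$ be the mean mechanism. The strategies form a convex set, and $R(A,\theta)$ is affine in $A$. The minimax theorem gives
$$R^*=\max_\pi\inf_A\mathbf E_{\theta\sim\pi}R(A,\theta)=\max_\pi\big[\mathcal H(P_\pi)-\mathbf E_{\theta\sim\pi}\mathcal H(\theta)\big].$$
A message $y=\{x,x'\}$ contributes $H(p_x,p_{x'})$ to $\mathcal H(\theta)$ if it receives both outcomes, and 0 otherwise. Fix $P$ and put $n_y=P(y\mid x)+P(y\mid x')$. If $P_\pi=P$, then $y$ receives both outcomes with probability at least $(n_y-1)_+$. It remains to attain this bound for all $y$ at once.

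The vector $(P(y\mid x))_{x\in y}$ lies in the polytope
$$\Big\{a\ge0\ \Big|\ \sum_{y\ni x}a_{xy}=1\text{ for all }x,\quad \lfloor n_y\rfloor\le\sum_{x\in y}a_{xy}\le\lceil n_y\rceil\text{ for all }y\Big\}.$$
This polytope is integral, because the incidence matrix of a bipartite graph is totally unimodular [12]. So $P$ is a mixture of deterministic mechanisms in which each $y$ receives $\lfloor n_y\rfloor$ or $\lceil n_y\rceil$ outcomes. In this mixture, $y$ receives two outcomes with probability $(n_y-1)_+$. ∎

*Proof (Theorem 2).* Fix $y$ and $Z\subseteq y$. Consider the matchings of edges of $y$ that cover exactly the outcomes in $Z$. We claim that their least base cost is $H(p_Z)$.

- If $|Z|\le1$, the least cost is 0.
- If $Z=y$ and $|y|\ge2$, there are fewer slots than outcomes, so the edge of cost $H(p_y)$ must be used. Any remaining outcome takes the first slot for free.
- If $|Z|=2$ and $|y|=3$, the best use of the slots costs $\kappa\min_{x\in Z}p_x$, which equals $H(p_Z)$ by (1). The only possible alternative costs $H(p_y)\ge H(p_Z)$.

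A matching that covers all outcomes is the same as a deterministic mechanism $\theta$ together with such a matching for each $Z=\theta^{-1}(y)$. Its least total cost is therefore $\min_\theta(-R(A,\theta))=-R(A)$. Edmonds' weighted matching algorithm [12] thus evaluates $R(A)$ to any precision in polynomial time.

To minimize, define for arbitrary $\lambda_y\in\mathbf R^y$
$$\varphi_y(\lambda_y)=\max_u\,[H(u)-\lambda_y\cdot u],$$
where $u$ ranges over the distributions on $y$. This function is convex. Evaluating it means maximizing a bounded concave function in dimension at most two. That can be done to any precision in polynomial time, for instance by nested ternary search on a slightly shrunken simplex, where the function is Lipschitz.

For $\lambda=(\lambda_y)_y$, the vectors $A_\lambda(y)=\lambda_y+\varphi_y(\lambda_y)\mathbf 1$ form a strategy. The function $\Phi(\lambda)=R(A_\lambda)$ is a maximum of convex functions, so it is convex, and we can evaluate it. If $\lambda$ is itself a strategy, then every $\varphi_y(\lambda_y)\le0$, so $\Phi(\lambda)\le R(\lambda)$.

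Let $M\ge1$ be an integer bounding $H$ on distributions, so that $0\le\mathcal H\le M$. The strategy with all entries $M$ has regret at most $M$. Any strategy with regret at most $M$ satisfies $p_xA(y)_x\le2M$ for all $x\in y$. Hence $\Phi$ attains its global minimum $R^*$ in the box with sides $[0,2M/\min_xp_x]$.

A convex function given by an approximate evaluation oracle can be minimized to within $\varepsilon$ over a box in oracle-polynomial time [4, Theorem 4.3.13]. We apply this to a slightly larger box, and round the entries of the resulting $A_\lambda$ upwards to rationals. ∎

*Proof (Lemma 1).* Start from a 5-regular graph $G_0=(V_0,E_0)$. Attach a new neighbour $v'$ to each vertex $v$. For each $uv\in E_0$, add a new triangle and join its vertices to both $u'$ and $v'$. The resulting graph $G$ has degrees between 1 and 16, and at most $11|E_0|$ edges. A proper 3-colouring of $G_0$ extends to $G$ by giving every $v'$ the fourth colour.

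Conversely, take any 4-colouring of $G$. Assign to $v\in V_0$ the rank of its colour among the three colours not used by $v'$, or any rank if $v$ and $v'$ agree. Suppose that $uv$, $uu'$, $vv'$ and the nine edges added for $uv$ are properly coloured. Then $u'$ and $v'$ agree, so $u$ and $v$ have different ranks. Each edge of $G$ enters this condition for at most five edges $uv$, so $\gamma=\gamma_0/55$ suffices. ∎

*Proof (Lemma 2).* (a) Take a proper colouring and permute the four colours uniformly at random. Each variable is then true with probability $\frac12$. Send its copies to the messages $y_j^+$ if it is true, and to the $y_j^-$ otherwise.

Send the heavy outcome of each clause to one of its true literals, chosen uniformly. The truth values of the four literals form a uniformly random ordered pair of distinct elements of $\{0,1\}^2$. This distribution is invariant under exchanging the two elements, and under exchanging the two bits in both elements. So each literal is chosen with probability $\frac14$.

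Now consider the ring $(y_j^+,y_{j+1}^-,o_j^+,o_j^-)$.

- If the variable is true, $y_{j+1}^-$ receives both of its light outcomes, and $o_j^-$ receives the one it shares with $y_j^+$. The last light outcome goes to $o_j^+$ unless that message is occupied, in which case it goes to $o_j^-$.
- If the variable is false, $y_j^+$ receives both of its light outcomes, and $o_j^+$ receives the one it shares with $y_{j+1}^-$. The last light outcome goes to $o_j^-$ unless that message is occupied, in which case it goes to $o_j^+$.

There are no clashes, and every core message receives an outcome. Three of the light outcomes go one way or the other according to the value of the variable. The last goes to $o_j^+$ with probability $(\frac12-\frac14)+\frac14=\frac12$.

(b) Call a ring *bad* if two adjacent messages in it are occupied. The light outcome between them then escapes or causes a clash. Different rings share no messages or light outcomes, so it suffices to count bad rings.

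Consider a variable with no bad ring. If $y_j^+$ is occupied, then $y_{j+1}^-$ is not, so $y_{j+1}^+$ is. Hence either all $y_j^+$ or all $y_j^-$ are occupied. In the first case we set the variable to true, and no $o_j^-$ is occupied. In the second we set it to false, and no $o_j^+$ is occupied. Either way, its occupied occurrences are true literals. Set the other variables arbitrarily.

Every clause has an occupied occurrence. So an edge is properly coloured if none of its four variables has a bad ring. Each bad ring affects at most 16 edges, so there are at least $\gamma|E|/16=\gamma N/512$ bad rings.

(c) Send each heavy outcome to one of its messages uniformly at random. Independently, orient the rings by a fair coin, and pair each core message with the light outcome that follows it in its ring. That outcome goes to the message if the message is unoccupied, and escapes otherwise. The stated probabilities follow. ∎

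*Proof (Theorem 3).* Since (1) fails, monotonicity, symmetry and homogeneity give a $t_0>1$ with
$$\delta:=H(1,t_0)-\kappa>0.$$
We list the heavy outcome last in a core message, and use the order $(x,z_x,z'_x)$ in an escape message. All messages have the same set $\Gamma=\Gamma_y$.

*Step 1: three actions.* The function $g_1(s)=H(s/2,s/2,1)$ is concave and continuous, with $g_1(0)=0$. As $s\downarrow0$, its left derivative tends to $\sup_{s>0}g_1(s)/s$, which may be infinite. By superadditivity,
$$t_0\,g_1(1/t_0)=H(\tfrac12,\tfrac12,t_0)\ge2H(\tfrac12,\tfrac{t_0}2)=\kappa+\delta .$$
So we can fix an integer $c\ge t_0$ for which the left derivative $\ell$ of $g_1$ at $1/c$ exceeds $\kappa$. Put
$$\tau=\ell-\kappa>0,\qquad g(s)=H(s/2,s/2,c),\qquad f(t)=H(t,\tfrac12,c).$$
As $g(s)=c\,g_1(s/c)$, the left derivative of $g$ at 1 is $\ell$.

The first action is $\lambda=(\ell,\ell,(g(1)-\ell)/c)$. For $u=(u_1,u_2,c)$, symmetry and concavity give
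$$H(u)\le g(u_1+u_2)\le g(1)+\ell\,(u_1+u_2-1)=\lambda\cdot u.$$
By homogeneity and continuity, $\lambda\in\Gamma$.

The same inequality shows that for $t\le\frac12$,
$$f(t)\le f(\tfrac12)+\ell\,(t-\tfrac12)\le f(\tfrac12)+\tau\,(t-\tfrac12).$$
Also, $f(t)/t\to H(1,0,0)=0$ as $t\to\infty$. Hence $f(t)-\tau t$ attains its maximum at some $t^*\ge\frac12$, and $\tau$ is a supergradient of $f$ there. It extends to a supergradient $\mu$ of $H$ at the interior point $(t^*,\frac12,c)$ [10, Theorem 23.9]. This is the second action. With $\sigma=\mu_2/2+c\mu_3$, we have
$$\mu\in\Gamma,\qquad\mu_1=\tau,\qquad t^*\tau+\sigma=f(t^*).\tag{3}$$

The third action $\nu\in\Gamma$ is a supergradient of $H$ at $(t,\frac12,c)$, with $t$ so large that $\nu_1\le f(t)/t\le\tau/2$. Put $\sigma'=\nu_2/2+c\nu_3$. None of these choices depends on $w$ or $G$.

*Step 2: upper bounds on $R^*$.* A heavy outcome has weight $W\ge2t_0$. Therefore
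$$H(1,W)\ge\kappa+\delta,\qquad H(1,1,W)\ge2H(1,W/2)\ge2\kappa+\delta.$$
So a core message that receives the set $Z$ has entropy at least $\kappa(|Z|-1)$, plus $\delta$ if it has a clash. If $Z$ is nonempty and there is no clash, its entropy is exactly $\kappa(|Z|-1)$. The escape message of $x$ has entropy at least $w\rho_xf(0)$, with equality if $x$ does not escape.

Let $\theta$ have $U$ escapes and $K$ clashes. The $N$ core messages receive $N+m-U$ outcomes in total, so by (2),
$$\mathcal H(\theta)\ge\kappa(m-U)+\delta K+wmf(0).\tag{4}$$
Equality holds for the mechanisms of Lemma 2(a). Define
$$B=Ng(1)-\kappa m.$$

The heavy outcomes have total weight $cN$. So the strategy that plays $\lambda$ on core messages and $\mu$ on escape messages has loss $Ng(1)-\kappa U+wm\sigma$ under $\theta$. Subtracting (4) gives, for every $G$,
$$R^*\le B+wm(\sigma-f(0)).\tag{5}$$

With $\nu$ in place of $\mu$, the loss is at most $Ng(1)-(\kappa+\tau/2)U+w\sigma'N$. The regret is then at most $B-\tau U/2-\delta K+w\sigma'N$. Put $\zeta=\min(\tau/2,\delta)\,\gamma/512$. By Lemma 2(b),
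$$R^*\le B-\zeta N+w\sigma'N\quad\text{in the No case.}\tag{6}$$

*Step 3: a test on strategies.* Let $A$ be any strategy. For a core message $y$, put
$$a_y=\tfrac12\big(A(y)_1+A(y)_2\big),\qquad b_y=A(y)_3,\qquad e_y=a_y+cb_y-g(1).$$
For the escape message $y$ of $x$, put
$$r_x=A(y)_1,\qquad s_x=\tfrac12A(y)_2+cA(y)_3.$$
Membership of $\Gamma$ implies that for all $t\ge0$,
$$ta_y+cb_y\ge g(t),\qquad tr_x+s_x\ge f(t).\tag{7}$$
In particular, $e_y\ge0$ and $s_x\ge f(0)\ge0$.

From here on, sums over $y$ run over core messages, and sums over $x$ run over light outcomes. Our test statistic is
$$T(A)=\sum_y\big[(1-\alpha_y)a_y+cb_y\big]+\sum_x\rho_xr_x,$$
which can be computed from $A$ in polynomial time. In the next two steps we assume that $R(A)\le R^*+\varepsilon N$, for an $\varepsilon>0$ to be chosen.

*Step 4: the No case.* Under $\pi'$, the expected loss on light and heavy outcomes is $T(A)$, and the remaining losses are nonnegative. In each mechanism drawn from $\pi'$, core messages have entropy 0, and each escape message has entropy at most $H(1,w/2,wc)$. Hence $R(A)\ge T(A)-NH(1,w/2,wc)$. With (6), this gives
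$$T(A)\le B-\zeta N+\big[w\sigma'+H(1,w/2,wc)+\varepsilon\big]N.\tag{8}$$

*Step 5: the Yes case.* Averaging the regret over $\pi$, and using equality in (4), we find that every strategy satisfies
$$R(A)\ge B+\sum_ye_y+w\sum_x\rho_x\big(s_x-f(0)\big).\tag{9}$$
In particular, $R^*\ge B$. For our nearly optimal $A$, comparing (9) with (5) gives
$$\sum_ye_y+w\sum_x\rho_x(s_x-\sigma)\le\varepsilon N.$$
As all $e_y$ and $s_x$ are nonnegative and $m\le N$, it follows that
$$\sum_ye_y\le(\varepsilon+w\sigma)N,\qquad\sum_x\rho_x(s_x-\sigma)\le\varepsilon N/w.\tag{10}$$

By (3) and (7), we have $r_x\ge\tau-(s_x-\sigma)/t^*$. Since $t^*\ge\frac12$, the second part of (10) gives
$$\sum_x\rho_xr_x\ge\tau m-2\varepsilon N/w.\tag{11}$$

Because $\ell$ is the left derivative of $g$ at 1, we can fix $\eta\in(0,1)$, independent of $w$ and $\varepsilon$, with
$$\frac{g(1)-g(1-\eta)}{\eta}\le\ell+\frac\zeta6.$$
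Taking $t=1-\eta$ in (7) gives $\eta a_y\le g(1)-g(1-\eta)+e_y$. By (2) and the first part of (10),
$$\sum_y\alpha_ya_y\le\ell m+\zeta N/6+(\varepsilon+w\sigma)N/\eta.\tag{12}$$

Finally, $T(A)\ge Ng(1)-\sum_y\alpha_ya_y+\sum_x\rho_xr_x$. Substituting (11) and (12), and using $\ell-\tau=\kappa$, we obtain
$$T(A)\ge B-\big[\zeta/6+(\varepsilon+w\sigma)/\eta+2\varepsilon/w\big]N.\tag{13}$$

*Step 6: the constants.* By continuity, $H(1,w/2,wc)\to0$ as $w\to0$. So we can choose first a rational $w>0$, and then $\varepsilon\in(0,\zeta/4)$, such that the brackets in (8) and (13) are both at most $\zeta/3$. Then:

| Case | Optimal value | Test statistic |
|---|---|---|
| Yes | $R^*\ge B$ | $T(A)\ge B-\zeta N/3$ |
| No | $R^*\le B-2\zeta N/3$ | $T(A)\le B-2\zeta N/3$ |

The ratio $B/N=g(1)-3\kappa/8$ depends only on $L$. So comparing $T(A)/N$ with a fixed rational number distinguishes the two cases. An approximation of $R^*/N$ to within $\varepsilon$ does so too.

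The total weight is $CN$, where $C=1+c+\frac38w(c+\frac12)$. Normalizing the weights divides all regrets by $CN$, so the theorem holds with $\varepsilon_L=\varepsilon/C$. The restrictions on message sizes, degrees and probabilities hold by construction. ∎
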